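# How far can thresholded pre-averaging be improved? Minimax rates for factor-based large covariance matrices under serially dependent noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive minimax rates for a large covariance matrix and its inverse in a continuous-time factor model. As in Dai, Lu and Xiu (2019), the microstructure noise may be persistent, correlated across assets and weakly endogenous. We assume pervasive factors, a bounded idiosyncratic spectrum, sub-Gaussian noise, and $d\ge n^{1/2}$ assets observed at deterministic times with gaps $O(1/n)$. Suppose the idiosyncratic covariance matrix has at most $m$ nonzero entries per row, with $m$ between a large constant and $n^{2/9}/\log d$. Then the minimax operator-norm rate for the precision matrix is $m^{9/10}(\log^2 d/n)^{1/5}$, whether or not the factors or loadings are known. On this class, the best bound of Dai, Lu and Xiu can be improved by the factor $(m\log d)^{1/10}$ and no more. Under $\ell_q$ sparsity with $0<q<1$, the gain is a power of $n$ even for bounded $m$. The optimal estimator combines many pre-averaging windows. It is not computationally efficient.

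## 1. Introduction

Large covariance matrices are commonly estimated from transaction prices in three steps: average out the noise, remove the factors, and threshold the remainder. Dai, Lu and Xiu (2019), henceforth DLX, analyze this procedure with known factors, with known loadings, and with neither. Their best operator-norm bound for the precision matrix is
$$m\big(n^{-1/5}\sqrt{\log d}\big)^{1-q},\tag{1}$$
where $m$ bounds the sum of the $q$th absolute powers in each row of the idiosyncratic covariance matrix. They describe their window length as a suboptimal choice that buys simplicity and positive semi-definiteness. One might therefore expect that bias correction would replace $n^{-1/5}$ by the familiar $n^{-1/4}$, and that the factor $m$ is unavoidable.

We show that both expectations are wrong. The noise model of DLX only requires summable moving-average coefficients. Under that requirement, the entrywise exponent $1/5$ cannot be improved. The operator-norm rate can be improved, however, and its optimal value is
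$$m\left(\frac{\log^4 d}{m\,n^2}\right)^{(1-q)/(10-q)}.\tag{2}$$
We prove this for bounded idiosyncratic spectrum, sub-Gaussian noise, deterministic sampling times, $d\ge n^{1/2}$, and the range of $m$ in (3) below. The upper bound uses neither factors nor loadings, and the lower bound holds when both are revealed. We also obtain the optimal rates in the other two norms used by DLX. Finally, for $d\ge n$, we show that estimators which treat each pair of assets separately lose a power of the effective sparsity.

The gain comes from the geometry of the noise bias. This bias is positive semi-definite with a small diagonal, so it cannot have many large eigenvalues. It therefore has difficulty imitating a sparse pattern with a flat spectrum. It easily imitates a pattern with a concentrated spectrum, such as a block. But a sparse matrix with a concentrated spectrum is approximately determined by a few of its rows. There are few such patterns, so they can be checked with longer windows, where the bias is smaller. Our estimator accordingly uses a different window for each part of the spectrum.

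The closest earlier work is Tao, Wang and Zhou (2013). For sub-Gaussian noise that is $M$-dependent with fixed $M$, they show that thresholding attains the minimax rate $m(n^{-1/4}\sqrt{\log d})^{1-q}$. Our condition on the exogenous noise is essentially their sub-Gaussian condition without $M$-dependence. Kim, Liu and Wang (2018) and Shin, Kim and Fan (2023) treat factor structure and heavy tails, and Chang et al. (2018) estimate the covariance of the noise itself. Factor-based thresholding is developed by Fan, Liao and Mincheva (2013), Fan, Furger and Xiu (2016) and Aït-Sahalia and Xiu (2017). We know of no earlier minimax rate for the noise class of DLX.

A second related literature has fixed dimension. The rate $n^{-1/4}$ is optimal under white noise (Gloter and Jacod, 2001). It remains attainable when serial dependence decays fast enough (Jacod, Li and Zheng, 2019; Da and Xiu, 2021). The rate $n^{-1/5}$ is that of the positive semi-definite estimators of Barndorff-Nielsen et al. (2011) and Christensen, Kinnebrock and Podolskij (2010).

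Our proofs borrow several tools. Pre-averaging is due to Jacod et al. (2009), and our estimator is a minimum-distance estimator in the manner of Yatracos (1985). Approximation from sampled rows comes from Frieze, Kannan and Vempala (2004) and Drineas, Kannan and Mahoney (2006). The lower bound hides the set of active rows, as in Cai and Zhou (2012). It uses autoregressive noise of the kind studied by Aït-Sahalia, Mykland and Zhang (2011).

Section 2 gives the model, Section 3 the estimator and the theorems, and Section 4 the limitations. Section 5 concludes. The proofs are in the Appendix.

## 2. Model setup and assumptions

### 2.1. Notation

We write $\|A\|$, $\|A\|_F$, $\|A\|_{\rm MAX}$ and $\|A\|_1$ for the operator, Frobenius, entrywise and maximum absolute column sum norms. Let $\|A\|_\Sigma=d^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F$ and $\langle A,B\rangle={\rm tr}(A^\top B)$.

The sum of the $k$ largest singular values is $\|A\|_{(k)}$, and the sum of all of them is $\|A\|_*$. Recall that $\|B\|_{(k)}\le\sqrt k\|B\|_F$, and that $|\langle A,B\rangle|\le\|B\|_{(k)}$ whenever $\|A\|\le1$ and $\|A\|_*\le k$.

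The indicator vector of an index or set $V$ is $\mathbf 1_V$. A random vector $\xi$ is *sub-Gaussian with proxy $\nu$* if $\mathbb Ee^{z^\top\xi}\le e^{\nu\|z\|^2/2}$ for all $z$.

We fix $r\ge1$, $q\in[0,1)$ and $K\ge3r$. Constants $c,C>0$, and the meaning of "$n$ large", depend only on these. Put $L=\log d$.

### 2.2. Factor dynamics

**Assumption 1.** On $[0,1]$, $Y_t=\beta X_t+Z_t$, where $\beta$ is a deterministic $d\times r$ matrix. The processes $X$ and $Z$ are continuous Itô semimartingales for a filtration $\{\mathcal F_t\}$, with spot covariances $e_t$ and $g_t$, and $[X,Z]=0$. The entries of $\beta$ and of the drifts are bounded by $K$, as are $\|e_t\|$ and $\|g_t\|$.

Stochastic volatility and leverage are allowed. The target is $\Sigma=\Lambda+\Gamma$, where $\Lambda=\beta\big(\int_0^1e_t\,dt\big)\beta^\top$ and $\Gamma=\int_0^1g_t\,dt$.

### 2.3. Sparsity

With the convention $0^0=0$, define the compact sets
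$$\mathcal L=\{\Lambda\succeq0:\ {\rm rank}\,\Lambda=r,\ \lambda_r(\Lambda)\ge d/K,\ \|\Lambda\|_{\rm MAX}\le K\},$$
$$\mathcal G=\Big\{K^{-1}I\preceq\Gamma\preceq KI:\ \max_a\textstyle\sum_b|\Gamma_{ab}|^q\le m\Big\}.$$

**Assumption 2.** Almost surely, $\Lambda\in\mathcal L$ and $\Gamma\in\mathcal G$.

### 2.4. Asynchronicity

**Assumption 3.** Asset $a$ is observed at deterministic times $t_0^a<\dots<t^a_{n_a}$. These divide $[0,1]$ into intervals of length at most $K/n$.

### 2.5. Microstructure noise

The observed log-prices are $Y^\star_{a,i}=Y_{a,t^a_i}+u_{a,i}+v_{a,i}$. The data are the returns $Y^\star_{a,i}-Y^\star_{a,i-1}$.

**Assumption 4.** The array $u$ is independent of $\mathcal F_1$. For each $a$, the vector $(u_{a,i})_i$ is sub-Gaussian with proxy $K$, and $(v_{a,i})_i$ is sub-Gaussian with proxy $Kn^{-1/2}$.

Dependence across assets is unrestricted, as is dependence between $v$ and the prices. Up to the value of $K$, Young's inequality shows that this covers the noise of DLX when its innovations are sub-Gaussian and its coefficients are nonrandom and indexed by the lag. There, $u_a$ is an absolutely summable filter of serially independent innovations. The term $v_a$ is such a filter of Brownian increments, scaled by the duration to the power $-1/4$.

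Let $\mathcal P$ be the class of models satisfying Assumptions 1–4.

## 3. An optimal estimator and the limits to improvement

Define
$$\omega=\Big(\frac{L^2}{n}\Big)^{1/5},\qquad \varepsilon=\Big(\frac{L^4}{mn^2}\Big)^{1/(10-q)},\qquad s=m\varepsilon^{-q},\qquad R=\sqrt s\,\varepsilon .$$
Then $\omega=s^{1/10}\varepsilon$, and the rate (2) equals $s\varepsilon=m\varepsilon^{1-q}$. The number $s$ is the effective sparsity, and it equals $m$ when $q=0$. Our main regime is
$$d\ge n^{1/2},\qquad m\ge m_0,\qquad s\log d\le n^{2/9},\tag{3}$$
where $m_0$ is a large absolute constant. The last condition is equivalent to $s\varepsilon\le L^{-1/2}$.

### 3.1. The estimator

**Pre-averaging.** For an integer $N$ and $1\le j\le N-3$, let $\psi_j(t)=\sin(\pi(Nt-j)/2)$ on $[j/N,(j+2)/N]$, and zero elsewhere. Set
$$\bar Y_{j,a}=\sum_i\psi_j(t_i^a)\,(Y^\star_{a,i}-Y^\star_{a,i-1}),\qquad S_N=\sum_j\bar Y_j\bar Y_j^\top .$$
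We use $N_*=\lceil L\omega^{-2}\rceil$ and, for $1\le\alpha\le32s$, $N_\alpha=\lceil L\varepsilon^{-2}\alpha^{-3/10}\rceil$.

**Factors.** Let $\widehat\Lambda$ minimize $\|S_{N_*}-\Lambda'\|_1$ over $\Lambda'\in\mathcal L$. Let $\widehat\Pi$ be the orthogonal projection onto its range, and $\widehat H=I-\widehat\Pi$.

**Test matrices.** Let $\mathcal V$ be the set of vectors in $\mathbb R^d$ with at most $2s$ nonzero entries, each an integer multiple of $\varepsilon$ of modulus at most $K$. Call $(p,k)$ *admissible* if $1\le k\le p\le d$ and $p/k\le32s$. For such a pair, put
$$\delta=\tfrac1{24}(k/p)^{1/8},\qquad n_1=\lceil k/\delta^2\rceil,\qquad n_2=\lceil n_1/\delta^2\rceil .$$
Choose a set $U$ of $p$ assets, indices $a_1,\dots,a_{n_2}\in U$, and vectors $x_1,\dots,x_{n_1},y_1,\dots,y_{n_2}\in\mathcal V$ supported in $U$. With $P$ the orthogonal projection onto the span of the $x_l$, form
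$$\widetilde D=\frac{{\rm tr}\,P}{n_2}\sum_{l=1}^{n_2}\frac{P\mathbf 1_{a_l}y_l^\top}{P_{a_la_l}},\tag{4}$$
omitting terms with zero denominator.

Take a singular value decomposition of $\widetilde D$, chosen by a fixed rule. Keep its $k$ largest nonzero singular values (all of them if there are fewer), replace them by one, and call the result $B$. Let $\mathcal A_{p,k}$ be the finite, nonrandom family of all matrices $A=(B+B^\top)/2$ obtained in this way. Each is supported on its $U\times U$ and satisfies $\|A\|\le1$ and $\|A\|_*\le k$.

**Minimum distance.** Let $\widehat\Gamma$ minimize, over $\Gamma'\in\mathcal G$,
$$\mathcal D(\Gamma')=\frac{\|S_{N_*}-\widehat\Lambda-\Gamma'\|_{\rm MAX}}{\omega}+\max_{(p,k)\ {\rm admissible}}\ \max_{A\in\mathcal A_{p,k}}\frac{|\langle\widehat HS_{N_{p/k}}\widehat H-\Gamma',A\rangle|}{k\,(p/k)^{2/5}R}.$$
Finally, set $\widehat\Sigma=\widehat\Lambda+\widehat\Gamma$. By construction, $\lambda_{\min}(\widehat\Sigma)\ge1/K$.

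**Theorem 1.** *Suppose Assumptions 1–4 and (3) hold and $n$ is large. With probability at least $1-C/d$,*
$$\|\widehat\Sigma^{-1}-\Sigma^{-1}\|+\|\widehat\Gamma-\Gamma\|\le Cm\varepsilon^{1-q},$$
$$\|\widehat\Gamma-\Sigma\|_\Sigma\le Cm^{1/2}\varepsilon^{1-q/2},\qquad\|\widehat\Sigma-\Sigma\|_{\rm MAX}\le C\omega .$$
*Moreover, $\mathbb E\|\widehat\Gamma-\Gamma\|^2\le C(m\varepsilon^{1-q})^2$.*

In the weighted norm, we estimate $\Sigma$ by $\widehat\Gamma$ alone. Omitting the factor part costs at most $\sqrt{r/d}$ in that norm.

### 3.2. The lower bound

**Theorem 2.** *Suppose (3) holds and $n$ is large. Consider arbitrary estimators $\check\Omega$, $\check\Gamma$ and $\check\Sigma$, which may use $\beta$ and the entire path of $X$ as well as the returns. Each of the following inequalities holds with probability at least $1-e^{-cd}$ under some model in $\mathcal P$:*
$$\|\check\Omega-\Sigma^{-1}\|\ge cm\varepsilon^{1-q},\qquad\|\check\Gamma-\Gamma\|\ge cm\varepsilon^{1-q},$$
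$$\|\check\Sigma-\Sigma\|_\Sigma\ge cm^{1/2}\varepsilon^{1-q/2},\qquad\|\check\Sigma-\Sigma\|_{\rm MAX}\ge c\,\omega .$$
*If (3) is replaced by $q=0$, $d\ge n^{1/2}$ and $m\ge n^{2/9}$, the first two inequalities hold with right-hand side $c$.*

The models in the proof have constant volatility, synchronous sampling and stationary Gaussian AR(1) noise. The autoregressive coefficient depends on $n$, but the moving-average coefficients are positive and sum to one. These models thus satisfy the assumptions of DLX with uniform constants, so the lower bounds apply to their setting too.

### 3.3. A comparison with thresholding

Theorems 1 and 2 give the same rates in all three information scenarios. For $q=0$, they compare with the best bounds of DLX as follows.

| Loss | DLX, known factors | Minimax on $\mathcal P$ under (3) |
|---|---|---|
| Entrywise | $n^{-1/5}L^{1/2}$ | $n^{-1/5}L^{2/5}$ |
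| Weighted quadratic | $d^{1/2}n^{-2/5}L+mn^{-1/5}L^{1/2}$ | $m^{2/5}n^{-1/5}L^{2/5}$ |
| Precision, operator | $mn^{-1/5}L^{1/2}$ | $m^{9/10}n^{-1/5}L^{2/5}$ |

With $q=0$ and $d\ge n^{1/2}$, the precision matrix can be estimated consistently for $m\le n^{2/9}/L$, and cannot be for $m\ge n^{2/9}$. Up to logarithms, the bounds of DLX require $m\ll n^{1/5}$ with known factors and $m\ll n^{1/15}$ with principal components. For bounded $m$ and $q>0$, the exponent of $n$ improves from $(1-q)/5$ in (1) to $2(1-q)/(10-q)$.

The polynomial gain cannot be obtained by retuning an entrywise rule. Call $\check\Gamma$ *pairwise* if, on synchronous data, each off-diagonal entry $\check\Gamma_{ab}$ depends only on $\beta$, $X$ and the returns of assets $a$ and $b$. The time-series regression estimator of DLX is pairwise for any nonrandom window and threshold constant.

**Theorem 3.** *Suppose $d\ge n$, $m\ge m_0$, $m\omega^{1-q}\le1$ and $n$ is large. Every pairwise estimator satisfies*
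$$\sup_{\mathcal P}\mathbb E\|\check\Gamma-\Gamma\|^2\ge c\,(m\omega^{1-q})^2 .$$

Where Theorems 1 and 3 both apply, pairwise estimators lose the factor $(\omega/\varepsilon)^{1-q}=s^{(1-q)/10}$.

## 4. Practical considerations

Our estimator is a benchmark. It requires $r$, $q$, $m$ and $K$, and it searches over exponentially large families. We do not know whether a polynomial-time estimator attains (2).

Theorem 1 is also narrower than the setting of DLX in three respects. It bounds $\|g_t\|$ rather than only the entries of $g_t$, it requires sub-Gaussian noise, and it takes the sampling times to be deterministic with gaps at most $K/n$.

The least favorable noise has small variance and long memory. A researcher who can rule out such noise, for example through $M$-dependence, can hope for faster rates.

## 5. Conclusion

Under summable serial dependence, pre-averaging without bias correction already has the optimal entrywise exponent, and knowing the factors or loadings does not change any of the rates studied here. The room for improvement lies in the thresholding step. For exact sparsity, on $\mathcal P$ and under (3), the operator-norm bound (1) exceeds the optimal rate by exactly the order $(m\log d)^{1/10}$.

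## Appendix. Mathematical proofs

### A.1. Proof of Theorem 1

Condition (3) gives
$$n^{-2/9}\le\varepsilon\le\omega\le R\le s\varepsilon\le L^{-1/2},\qquad m\le s\le d\varepsilon .\tag{A.1}$$
We also have $L\omega^{-2}=\sqrt{n\omega}$ and $L\varepsilon^{-2}=\sqrt{nR}$. Hence $N_*$ and all $N_\alpha$ lie in $[L,\sqrt n]$.

A row of $\Gamma\in\mathcal G$ has at most $s$ entries exceeding $\varepsilon$ in modulus. The remaining entries have absolute sum at most $s\varepsilon$. Therefore $\|\Gamma\|_1\le K\sqrt s+s\varepsilon\le C\sqrt s$.

For $\Lambda\in\mathcal L$, let $\Pi$ be the projection onto its range, $H=I-\Pi$, and $\Lambda^+$ its pseudo-inverse. Since $\Pi\preceq(K/d)\Lambda$ and $\Lambda^+\preceq(K/d)\Pi$,
$$\|\Pi\|_{\rm MAX}\le C/d,\qquad\|\Lambda^+\|_{\rm MAX}\le C/d^2,\qquad\|H\|_1\le C.\tag{A.2}$$
For the true $\Lambda$, the matrix $H$ is deterministic and $H\beta=0$.

We use a standard bound (see Hsu, Kakade and Zhang, 2012). Let $\xi$ be sub-Gaussian with proxy $\nu$, let $\|A\|\le1$, and let $0\le\lambda\le1/(4\nu)$. With $\zeta$ an independent standard Gaussian vector,
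$$\mathbb Ee^{\lambda\|A\xi\|^2}=\mathbb Ee^{\sqrt{2\lambda}\,\zeta^\top A\xi}\le\mathbb Ee^{\lambda\nu\|A^\top\zeta\|^2}\le e^{2\lambda\nu\|A\|_F^2}.\tag{A.3}$$

Let $M$ be the martingale part of $Y$, with spot covariance $\Sigma_t=\beta e_t\beta^\top+g_t$. Write $\bar Y_j=\bar M_j+\bar u_j+\bar w_j$. Here $\bar M_j=\int\psi_j\,dM$, the term $\bar u_j$ is the contribution of $u$, and $\bar w_j$ is the rest.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-C/d$ on which, for all $a$ and all integers $N\in[L,\sqrt n]$,*
$$\sum_j\bar u_{j,a}^2\le CN^2/n,\qquad\sum_j\bar w_{j,a}^2\le C/N .$$

*Proof.* The sum $\sum_j\psi_j^2$ is at most one, and equals one on $[2/N,1-2/N]$. Also $\sum_j\psi_j'^2\le\pi^2N^2/4$ almost everywhere. Thus $\psi=\sum_jz_j\psi_j$ satisfies
$$\int\psi^2\le2\|z\|^2/N,\qquad\int\psi'^2\le CN\|z\|^2 .\tag{A.4}$$
It vanishes within $1/N\ge2K/n$ of the endpoints. Summation by parts gives
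$$\sum_jz_j\bar u_{j,a}=-\sum_{i=1}^{n_a-1}\big(\psi(t^a_{i+1})-\psi(t^a_i)\big)u_{a,i}.$$
The squared coefficients sum to at most $(K/n)\int\psi'^2$. So $(\bar u_{j,a})_j$ has proxy $CN/n$. Likewise, the contribution $(\bar v_{j,a})_j$ of $v$ has proxy $CN/n^{3/2}$.

Let $\psi^a$ equal $\psi(t_i^a)$ on $(t^a_{i-1},t_i^a]$, and zero outside these intervals. Then
$$\bar w_{j,a}=\bar v_{j,a}+\int(\psi_j^a-\psi_j)\,dM_a+\int\psi_j^a\,d(Y_a-M_a).$$
Since $\int(\psi^a-\psi)^2\le(K/n)^2\int\psi'^2$, the vector of middle terms has proxy $CN/n^2$. The last term is at most $C/N$ in modulus.

By (A.3), a vector of dimension at most $N$ with proxy $\nu$ has squared norm at most $14\nu N$, except with probability $e^{-3N}\le d^{-3}$. Take a union bound over $a$ and $N$, and use $N^2/n^{3/2}\le1/N$. ∎

**Lemma 2.** *Let $Q$ be a deterministic $p\times d$ matrix whose rows have $\ell_1$ norm at most $C$, with $\|Q\Sigma_tQ^\top\|\le C$. Let $A$ be deterministic and symmetric, with $\|A\|\le1$ and $\|A\|_F^2\le k$. Let $x\ge p$ and $N\in[L,\sqrt n]$. On $\mathcal E$, apart from an event of probability $Ce^{-x}$,*
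$$|\langle Q(S_N-\Sigma)Q^\top,A\rangle|\le C\Big(\frac{pN^2}{n}+\sqrt{\frac{kx}{N}}+\frac xN\Big).$$

*Proof.* Replace $M,\bar M_j,\bar u_j,\bar w_j,\Sigma_t$ by their images under $Q$. By Lemma 1 and Minkowski's inequality, on $\mathcal E$,
$$\sum_j\|\bar u_j\|^2\le CpN^2/n,\qquad\sum_j\|\bar w_j\|^2\le Cp/N.\tag{A.5}$$
We expand $\sum_j\bar Y_j^\top A\bar Y_j$ into four parts.

(i) *The martingale part.* Fix $j$ and put $\xi_t=\int_0^t\psi_j\,dM$. Given $\mathcal F_{j/N}$, the vector $\xi_t$ has proxy $C/N$. By Itô's formula,
$$J_j:=\bar M_j^\top A\bar M_j-\int\psi_j^2\,{\rm tr}(A\Sigma_t)\,dt=2\int\psi_j\,\xi_t^\top A\,dM_t .$$
Its quadratic variation satisfies $[J_j]\le C\int_{j/N}^{(j+2)/N}\|A\xi_t\|^2dt$. Apply Cauchy–Schwarz with the exponential supermartingale, then Jensen's inequality in $t$, and then (A.3). For $|\lambda|\le cN$, this gives
$$\mathbb E(e^{\lambda J_j}\mid\mathcal F_{j/N})\le\mathbb E(e^{2\lambda^2[J_j]}\mid\mathcal F_{j/N})^{1/2}\le e^{C\lambda^2k/N^2}.$$
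The windows with even $j$ have disjoint interiors, as do those with odd $j$. Chernoff's bound for each of the two sums gives
$$\Big|\sum_jJ_j\Big|\le C\big(\sqrt{kx/N}+x/N\big)$$
except with probability $4e^{-x}$. Replacing $\sum_j\psi_j^2$ by one in the compensator costs at most $Cp/N\le Cx/N$. The same argument applied to $A^2$ gives $\sum_j\|A\bar M_j\|^2\le C(k+x/N)$, except with probability $4e^{-x}$.

(ii) *The cross term with $u$.* Given $u$, the sum $\sum_j\bar u_j^\top A\bar M_j$ is a stochastic integral. By (A.4), its quadratic variation is at most $(C/N)\sum_j\|\bar u_j\|^2$. On $\mathcal E$, apart from an event of probability $2e^{-x}$, its modulus is therefore at most
$$C\sqrt{(pN^2/n)(x/N)}\le C(pN^2/n+x/N).$$

(iii) *The cross term with $w$.* By (A.5), part (i) and $p\le x$,
$$\Big|\sum_j\bar w_j^\top A\bar M_j\Big|\le C\sqrt{p/N}\,\sqrt{k+x/N}\le C\big(\sqrt{kx/N}+x/N\big).$$

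(iv) *The remaining terms.* These are at most $\sum_j\|\bar u_j+\bar w_j\|^2\le C(pN^2/n+x/N)$. ∎

The next lemma shows that the test families are small, yet nearly attain the norms $\|\cdot\|_{(k)}$ of sparse matrices.

**Lemma 3.** *For admissible $(p,k)$, we have $\log|\mathcal A_{p,k}|\le CsL\sqrt{pk}$. Let $D$ be symmetric, supported on $U\times U$ with $|U|=p$, and with columns in $\mathcal V$. Then some $A\in\mathcal A_{p,k}$ supported on $U\times U$ satisfies*
$$\langle A,D\rangle\ge\|D\|_{(k)}-3\delta\sqrt k\,\|D\|_F .$$

*Proof.* Since $1/\varepsilon\le d$, we have $\log|\mathcal V|\le CsL$. Also $n_1\le n_2\le4k/\delta^4\le C\sqrt{pk}$ and $p\le\sqrt{32s}\sqrt{pk}$. Counting the choices in (4) proves the first claim.

Let $P_k$ project onto $k$ leading singular directions of $D$ in $\mathbb R^U$. Draw $n_1$ independent indices $b_l$, choosing $b$ with probability $(P_k)_{bb}/k$. The matrix
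$$\frac k{n_1}\sum_l\frac{D\mathbf 1_{b_l}\mathbf 1_{b_l}^\top P_k}{(P_k)_{b_lb_l}}$$
has mean $DP_k$. Its mean squared Frobenius error is at most $(k/n_1)\|D\|_F^2\le\delta^2\|D\|_F^2$. Its columns lie in the span of the vectors $x_l=D\mathbf 1_{b_l}$. So for some draw, $\|(I-P)DP_k\|_F\le\delta\|D\|_F$, and
$$\|PD\|_{(k)}\ge\|PDP_k\|_{(k)}\ge\|D\|_{(k)}-\delta\sqrt k\,\|D\|_F .$$

Next draw $n_2$ independent indices $a_l$, choosing $a$ with probability $P_{aa}/{\rm tr}P$, and put $y_l=D\mathbf 1_{a_l}$. Then (4) has mean $PD$, and its mean squared error is at most $(n_1/n_2)\|D\|_F^2$. So for some draw, $\|\widetilde D-PD\|_F\le\delta\|D\|_F$. This is trivial if $P=0$.

Since $B=PB$, $\|B\|_F\le\sqrt k$ and $\langle B,\widetilde D\rangle=\|\widetilde D\|_{(k)}$,
$$\langle A,D\rangle=\langle B,PD\rangle\ge\|\widetilde D\|_{(k)}-\delta\sqrt k\|D\|_F\ge\|PD\|_{(k)}-2\delta\sqrt k\|D\|_F .\qquad∎$$

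**Lemma 4.** *Let $\Delta$ be the difference of two matrices in $\mathcal G$. Suppose $|\langle\Delta,A\rangle|\le Ck(p/k)^{2/5}R$ for all admissible $(p,k)$ and all $A\in\mathcal A_{p,k}$. Then $\|\Delta\|\le C's\varepsilon$ and $\|\Delta\|_F\le C'\sqrt d\,R$.*

*Proof.* Round the entries of $\Delta$ toward zero to multiples of $\varepsilon$, and write $\Delta=D+W$ with $D$ the rounded matrix. Because $\sum_b|\Delta_{ab}|^q\le2m$, the columns of $D$ lie in $\mathcal V$. Also $|W_{ab}|\le\min(\varepsilon,|\Delta_{ab}|)$. Hence $\|W\|_1\le2s\varepsilon$, and each row of $W$ has squared norm at most $2R^2$.

Put $\varrho^2=\max_{U\ne\emptyset}\|D_{UU}\|_F^2/|U|$. We first bound $\|D\|$ by an ordering argument familiar from graph spectra (Hayes, 2006). Every nonempty $U$ contains an index $a$ with $\sum_{b\in U}D_{ab}^2\le\varrho^2$. Removing such indices one at a time gives $D=D_1+D_1^\top$, where $D_1$ is triangular in the order of removal and has half the diagonal of $D$. The rows of $D_1$ have norm at most $\varrho$, and its columns have at most $2s$ nonzero entries. Thus
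$$\|D_1y\|^2\le\varrho^2\sum_a\ \sum_{b:(D_1)_{ab}\ne0}y_b^2\le2s\varrho^2\|y\|^2,$$
and so
$$\|D\|^2\le8s\varrho^2 .\tag{A.6}$$

Let $U$ attain $\varrho$, let $p=|U|$, and let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $D_{UU}$. Their squares sum to $p\varrho^2$. By (A.6), the indices $k<p/(32s)$ contribute at most $p\varrho^2/4$ to this sum.

For every other $k$, the pair $(p,k)$ is admissible. Apply Lemma 3 to $D_{UU}$, and use $\langle A,D\rangle\le|\langle A,\Delta\rangle|+\|W_{UU}\|_{(k)}$. This gives
$$\sigma_k\le\frac{\|D_{UU}\|_{(k)}}k\le C\Big(\frac pk\Big)^{2/5}R+\frac{\|W_{UU}\|_{(k)}}{k}+\frac18\Big(\frac pk\Big)^{3/8}\varrho .$$
We have $\sum_{k\le p}(p/k)^{4/5}\le5p$ and $\sum_{k\le p}(p/k)^{3/4}\le4p$. Hardy's inequality gives
$$\sum_{k\le p}\big(\|W_{UU}\|_{(k)}/k\big)^2\le4\|W_{UU}\|_F^2\le8pR^2 .$$
Squaring and summing therefore yields
$$p\varrho^2\le\tfrac14p\varrho^2+3(5C^2+8)pR^2+\tfrac3{16}p\varrho^2 .$$
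So $\varrho\le C'R$. The claims follow from (A.6), $\|D\|_F\le\sqrt d\varrho$, and the bounds on $W$. ∎

**Proof of Theorem 1.** *Step 1: concentration.* Apply Lemma 2 with $x=5L$ and $Q$ consisting of one or two rows of $I$. With probability at least $1-C/d$, we get $\|S_N-\Sigma\|_{\rm MAX}\le C(N^2/n+\sqrt{L/N})$ for all $N\in[L,\sqrt n]$. Since
$$N_\alpha^2/n\le CR\alpha^{-3/5},\qquad L/N_\alpha\le\varepsilon^2\alpha^{3/10},\tag{A.7}$$
it follows that
$$\|S_{N_*}-\Sigma\|_{\rm MAX}\le C\omega,\qquad\|S_{N_\alpha}-\Sigma\|_{\rm MAX}\le CR.\tag{A.8}$$

Next take $A\in\mathcal A_{p,k}$, supported on $U\times U$, and put $\alpha=p/k$. Let $Q$ consist of the rows of $H$ indexed by $U$. Then $Q\Sigma_tQ^\top=Qg_tQ^\top\preceq KI$.

Apply Lemma 2 with $x=C_1sLk\sqrt\alpha$. By Lemma 3, a large constant $C_1$ allows a union bound over all tests and ensures $x\ge p$. By (A.7),
$$pN_\alpha^2/n\le Ck\alpha^{2/5}R,\qquad x/N_\alpha\le C_1k(\alpha^{2/5}R)^2 .$$
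Moreover $\alpha^{2/5}R\le4s\varepsilon\le4$. So with probability at least $1-C/d$, every test satisfies
$$|\langle H(S_{N_\alpha}-\Sigma)H,A\rangle|\le Ck\alpha^{2/5}R.\tag{A.9}$$
We work from now on on the event where (A.8) and (A.9) hold.

*Step 2: the factor part.* By (A.8) and (A.1), $\|S_{N_*}-\Lambda\|_1\le Cd\omega+C\sqrt s\le Cd\omega$. Hence $\|\widehat\Lambda-\Lambda\|_1\le Cd\omega$. Put $\Psi=\Pi-\widehat\Pi$. Then
$$\Psi=\widehat H\Pi-\widehat\Pi H=\widehat H(\Lambda-\widehat\Lambda)\Lambda^+-\widehat\Lambda^+(\widehat\Lambda-\Lambda)H .$$
So (A.2) gives $\|\Psi\|_{\rm MAX}\le C\omega/d$ and $\|\Psi\|_1\le C\omega$. The identity $\widehat\Lambda-\Lambda=\widehat\Pi(\widehat\Lambda-\Lambda)-\Psi\Lambda$ then gives $\|\widehat\Lambda-\Lambda\|_{\rm MAX}\le C\omega$.

*Step 3: the true $\Gamma$ passes the tests.* Write $S=S_{N_\alpha}$. Since $\Sigma H=\Gamma H$,
$$\widehat HS\widehat H-\Gamma=H(S-\Sigma)H+F,$$
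where
$$F=\Psi SH+HS\Psi+\Psi S\Psi-\Pi\Gamma H-\Gamma\Pi .$$
The rank of $F$ is at most $8r$. Write $SH=(S-\Sigma)H+\Gamma H$, and use Step 2, (A.2) and (A.8). This gives
$$\|F\|_{\rm MAX}\le C(\omega R+\sqrt s/d)\le Cs^{-3/5}R,$$
because $\omega s^{3/5}\le s\varepsilon\le1$ and $d\varepsilon\ge s$. Hence
$$|\langle F,A\rangle|\le\|F_{UU}\|_*\le\sqrt{8r}\,p\|F\|_{\rm MAX}\le Ck\alpha^{2/5}R .$$
Together with (A.8), (A.9) and Step 2, this shows $\mathcal D(\widehat\Gamma)\le\mathcal D(\Gamma)\le C$.

*Step 4: the error bounds.* The first term of $\mathcal D$ and (A.8) give the entrywise bound. The second term shows that Lemma 4 applies to $\widehat\Gamma-\Gamma$, so $\|\widehat\Gamma-\Gamma\|\le Cs\varepsilon$.

The matrix $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$ has rank $r$ and norm at most one. Since $1/d\le\varepsilon^2$,
$$\|\widehat\Gamma-\Sigma\|_\Sigma\le Kd^{-1/2}\|\widehat\Gamma-\Gamma\|_F+\sqrt{r/d}\le CR .$$

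For the inverse, $\Sigma^{-1}\Pi=(I-\Sigma^{-1}\Gamma)\Lambda^+$ has norm at most $C/d$. The same holds for $\widehat\Sigma^{-1}\widehat\Pi$. Also
$$\Lambda-\widehat\Lambda=\widehat\Pi(\Lambda-\widehat\Lambda)+\widehat H(\Lambda-\widehat\Lambda)\Pi .$$
Therefore
$$\|\widehat\Sigma^{-1}-\Sigma^{-1}\|=\|\widehat\Sigma^{-1}(\Sigma-\widehat\Sigma)\Sigma^{-1}\|\le\frac Cd\|\Lambda-\widehat\Lambda\|_1+K^2\|\Gamma-\widehat\Gamma\|\le Cs\varepsilon .$$

The bound in expectation follows because $\|\widehat\Gamma-\Gamma\|\le K$ always and $1/d\le\varepsilon^2$. ∎

### A.2. Proof of Theorem 2

Let $h=\lfloor d/4\rfloor$, and let $J$ be the last $2h$ assets. We use the following family of models.

- The sampling times are $i/n$, the drifts are zero, and $v=0$.
- The assets outside $J$ form $r$ groups of nearly equal size. The matrix $\beta$ is the group membership matrix, with zero rows on $J$.
- The factors are independent Brownian motions with distinct variances in $[1,2]$.
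- Outside $J$ there is no noise, and $Z$ is a standard Brownian motion independent of everything else.

To specify the model on $J$, fix $\theta,\kappa>0$. Let $G$ be the adjacency matrix of a graph on $J$ with $\theta\|G\|\le1/2$ and $\theta G\succeq-\kappa I$. Let $Z_J$ be a Brownian motion, independent of $X$, with covariance $\Gamma_{JJ}=I-\theta G$. Let $\varphi\in(0,1)$ solve $n(1-\varphi)^2/\varphi=\kappa$. The noise on $J$ is
$$u_i=(1-\varphi)\sum_{l\ge0}\varphi^l\xi_{i-l},\qquad\xi_i\ \text{i.i.d. }N\big(0,\ I+(\theta/\kappa)G\big),$$
independent of the prices. Each coordinate has proxy one.

Call the law of the data $\mathbb P_G$, and write $\mathbb P_0$ for the empty graph. The model lies in $\mathcal P$ if $1+\theta^q\max_a\deg(a)\le m$. The path of $X$ and the returns outside $J$ are independent of the returns on $J$, and their law does not depend on $G$. They therefore drop out of all likelihood ratios.

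**Lemma 5.** *For two such graphs $G$ and $G'$, with the same $\theta$ and $\kappa$,*
$$\int\frac{d\mathbb P_G\,d\mathbb P_{G'}}{d\mathbb P_0}\le\exp\Big\{\tfrac12\sqrt{n\kappa}\,\big(\theta^2\,{\rm tr}(GG')+\theta^4\|GG'\|_F^2\big)\Big\}.$$
*The same holds for the returns of any subset of $J$, with $G$ and $G'$ restricted to that subset.*

*Proof.* Let $T$ be the $n\times n$ Toeplitz matrix with entries $\frac{1-\varphi}{1+\varphi}\varphi^{|i-j|}$. Its symbol $(1-\varphi)^2/|1-\varphi e^{{\rm i}\lambda}|^2$ lies in $(0,1]$. So $0\preceq T\preceq I$. Also ${\rm tr}\,T\le n(1-\varphi)\le\sqrt{n\kappa}$.

The noise has autocovariances $T_{ij}(I+(\theta/\kappa)G)$. Taking second differences shows that its increments have covariance
$$\varphi^{-1}(1-\varphi)^2\,(I-T)\otimes\big(I+(\theta/\kappa)G\big).$$
Hence the returns on $J$, multiplied by $\sqrt n$, have covariance
$$I\otimes(I-\theta G)+(I-T)\otimes(\kappa I+\theta G)=\big(I+\kappa(I-T)\big)\otimes I-\theta\,T\otimes G .$$

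Diagonalize $T$ and rescale. This invertible transformation does not depend on $G$. It produces independent vectors with laws $N(0,I-\tau_j\theta G)$, where $0\le\tau_j\le1$ and $\sum_j\tau_j\le\sqrt{n\kappa}$. Gaussian integration shows that the integral in the lemma equals
$$\prod_j\det(I-\tau_j^2\theta^2GG')^{-1/2}.$$
For $\|A\|\le1/4$, the power series gives $-\log\det(I-A)\le{\rm tr}A+\|A\|_F^2$. Since ${\rm tr}(GG')\ge0$, the bound follows. Restricting to a subset leaves the form of the covariance unchanged. ∎

We use the following case of Le, Levina and Vershynin (2017, Theorem 2.1). Take an Erdős–Rényi graph $G^\circ$ on $h$ vertices with edge probability $\mu/h$. With probability at least $1-1/h$, the following holds. If all edges incident to any set of at most $10h/\mu$ vertices are deleted, and the resulting graph $G$ has maximal degree $\mu'$, then $\|G-\mathbb EG^\circ\|\le C(\sqrt\mu+\sqrt{\mu'})$ for an absolute constant $C$.

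**Lemma 6.** *There are absolute constants $\mu_0,c_1,c_2>0$ with the following property. Let $d$ be large and $\mu_0\le\mu\le d^{4/9}$, and put $\Xi=\theta^{5/2}\mu^{1/4}n^{1/2}$. Suppose*
$$\Xi\le c_1L,\qquad(1+\Xi)(\mu\theta)^2\le c_1,\qquad1+2\mu\theta^q\le m .$$
*Then, for any estimators, each of the four losses in Theorem 2 is at least*
$$c_2\mu\theta,\qquad c_2\mu\theta,\qquad c_2\sqrt\mu\,\theta,\qquad\theta/2,$$
*respectively, with probability at least $1-e^{-h/4}$ under some $\mathbb P_G\in\mathcal P$.*

*Proof.* *The prior.* Fix $V\subset J$ with $|V|=h$. Draw $G^\circ$ on $V$ with edge probability $\mu/h$. Obtain $G$ by deleting all edges at vertices of degree above $2\mu$.

By Chebyshev's inequality, each vertex has such a degree with probability at most $1/\mu$. So there are at most $10h/\mu$ of them with probability at least $9/10$. By the cited theorem, for an absolute constant $C_0$,
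$$\|G-(\mu/h)\mathbf 1_V\mathbf 1_V^\top\|\le C_0\sqrt\mu\tag{A.10}$$
with probability at least $1/2$. Let $\pi_V$ be the law of $G$ conditional on (A.10).

Set $\kappa=C_0\sqrt\mu\,\theta$. Then $\theta G\succeq-\kappa I$ by (A.10), and $\theta\|G\|\le2\mu\theta\le1/2$ for small $c_1$. Thus $\mathbb P_G\in\mathcal P$. With $\mu_0=400C_0^2$, (A.10) also gives
$$\|G\mathbf 1_J/\mu-\mathbf 1_V\|\le\sqrt h/20 .\tag{A.11}$$

*The mixture is close to $\mathbb P_0$.* Let $\overline{\mathbb P}_V=\int\mathbb P_G\,\pi_V(dG)$, and draw $G,G'$ independently from $\pi_V$. By (A.10) and $\mu^2\le h$,
$$\|GG'\|_F\le2\mu^2+C_0\sqrt\mu\,\|G'\|_F\le C\mu\sqrt h .$$
Since $\theta^2\sqrt{n\kappa}=\sqrt{C_0}\,\Xi$, the second term in the exponent of Lemma 5 is at most $C\,\Xi(\mu\theta)^2h\le h/4$ for small $c_1$.

For small $c_1$, the first term is at most $L/20$ times the number of edges common to $G$ and $G'$. Deleting edges only lowers that number, and the conditioning costs at most a factor of four. The exponential of the first term therefore has expectation at most
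$$4\big(1+(\mu/h)^2d^{1/20}\big)^{h^2/2}\le4\exp(d^{8/9+1/20})\le e^{h/4}.$$
Hence
$$\int\frac{(d\overline{\mathbb P}_V)^2}{d\mathbb P_0}\le e^{h/2}.\tag{A.12}$$

*The set $V$ cannot be recovered.* Let $\hat z\in\mathbb R^J$ be any function of the data, and put $\mathcal B_V=\{\|\hat z-\mathbf 1_V\|\le\sqrt h/10\}$. If $\mathcal B_V$ and $\mathcal B_{V'}$ both occur, then $|V\triangle V'|\le h/25$. So for large $h$, the fraction of sets $V$ for which $\mathcal B_V$ occurs is at most
$$\binom{2h}{h}^{-1}\sum_{i\le h/25}\binom{2h}{i}\le(2h+1)\,4^{-h}(50e)^{h/25}\le e^{-h}.$$
By Cauchy–Schwarz and (A.12), the average over $V$ of $\overline{\mathbb P}_V(\mathcal B_V)$ is at most $(e^{h/2}e^{-h})^{1/2}=e^{-h/4}$. Thus $\mathbb P_G(\mathcal B_V)\le e^{-h/4}$ for some $V$ and some $G$ in the support of $\pi_V$.

*Small loss would recover $V$.* By (A.11), it suffices to construct, for each loss, a matrix $\check G$ such that loss below the stated level implies
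$$\|(\check G-G)\mathbf 1_J\|\le\mu\sqrt h/20 .$$
We then take $\hat z=\check G\mathbf 1_J/\mu$. Note that $\Sigma$ is block diagonal, with $\Sigma_{JJ}=\Gamma_{JJ}$ having spectrum in $[1/2,3/2]$.

(i) For $\|\check\Gamma-\Gamma\|$, take $\check G=(I-\check\Gamma_{JJ})/\theta$. Then $\|(\check G-G)\mathbf 1_J\|\le\sqrt{2h}\,\|\check\Gamma-\Gamma\|/\theta$.

(ii) If $\|\check\Omega-\Sigma^{-1}\|\le1/3$, then $\check\Omega_{JJ}$ is invertible and
$$\|(\check\Omega_{JJ})^{-1}-\Gamma_{JJ}\|\le\tfrac92\|\check\Omega-\Sigma^{-1}\| .$$
Apply (i) with this inverse in place of $\check\Gamma_{JJ}$.

(iii) We have $\|\check\Sigma_{JJ}-\Gamma_{JJ}\|_F\le\frac32\sqrt d\,\|\check\Sigma-\Sigma\|_\Sigma$. Let $\check G$ be the adjacency matrix with degrees at most $2\mu$ that is closest to $(I-\check\Sigma_{JJ})/\theta$ in Frobenius norm. Each row of $\check G-G$ has at most $4\mu$ nonzero entries. So
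$$\|(\check G-G)\mathbf 1_J\|\le2\sqrt\mu\,\|\check G-G\|_F\le6\sqrt{\mu d}\,\|\check\Sigma-\Sigma\|_\Sigma/\theta .$$

(iv) If $\|\check\Sigma-\Sigma\|_{\rm MAX}<\theta/2$, rounding the entries of $(I-\check\Sigma_{JJ})/\theta$ recovers $G$ exactly.

A small $c_2$ completes the proof. ∎

**Proof of Theorem 2.** Take $m_0=\max(4\mu_0,16)$, and let $c$ be a small constant. We apply Lemma 6 three times.

For the first three losses, take $\mu=s/4$ and $\theta=c\varepsilon$. Then $\mu_0\le\mu\le n^{2/9}\le d^{4/9}$. The identity $\varepsilon^5\sqrt s=L^2/n$ gives $\Xi\le c^{5/2}L$. By (A.1), $(1+\Xi)(\mu\theta)^2\le2c^2$. Finally, $1+2\mu\theta^q\le1+m/2\le m$.

For the entrywise loss, take $\mu=\mu_0$ and $\theta=c\omega$. Then $\Xi=c^{5/2}\mu_0^{1/4}L$. The other conditions follow from $L\omega^2\le1$ and $m\ge m_0$.

For the last assertion, take $\mu=n^{2/9}/4$ and $\theta=cn^{-2/9}$. Then $\Xi\le c^{5/2}$, $\mu\theta=c/4$ and $1+2\mu\le m$. ∎

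### A.3. Proof of Theorem 3

Use the models of Section A.2 with $\theta=\kappa=c\omega$ for a small $c$. Let $G$ be a clique on a set $V\subset J$ of size $\ell=\lfloor m\omega^{-q}/2\rfloor$. Then $8\le\ell\le1/\omega\le d^{1/5}$, $\ell\theta\le c/2$ and $G\succeq-I$. So $\mathbb P_G$ and $\mathbb P_0$ lie in $\mathcal P$. Since $\ell\theta$ has order $m\omega^{1-q}$, we may assume $\mathbb E_0\|\check\Gamma-I\|^2\le(\ell\theta)^2$.

Call an ordered pair of distinct indices $(a,b)$ in $J$ *large* if $|\check\Gamma_{ab}|\ge\theta/2$, and let $p_{ab}$ be the probability of this under $\mathbb P_0$. We have $\mathbb E_0\sum_{a\ne b\in J}\check\Gamma_{ab}^2\le2h(\ell\theta)^2$. By Markov's inequality, the average of $p_{ab}$ is at most $C\ell^2/d$.

For $a,b\in V$, apply Lemma 5 to these two assets. Since $\check\Gamma$ is pairwise and $\theta^2\sqrt{n\theta}=c^{5/2}L$, Cauchy–Schwarz gives
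$$\mathbb P_G\big((a,b)\text{ is large}\big)\le\big(e^{2\theta^2\sqrt{n\theta}}p_{ab}\big)^{1/2}\le d^{1/20}p_{ab}^{1/2}.$$
Choose $V$ uniformly at random. By Jensen's inequality, the expected number of large pairs in $V$ is at most
$$C\ell^3d^{1/20-1/2}\le C\ell\,d^{-1/20}\le\ell/8 .$$
So for some $V$, there are at most $\ell/4$ large pairs in $V$ with $\mathbb P_G$-probability at least $1/2$.

On that event, delete one index from each large pair. This leaves at least $3\ell/4$ indices, on which every off-diagonal entry of $\check\Gamma-\Gamma$ exceeds $\theta/2$. Removing the diagonal of a matrix at most doubles its operator norm. Hence
$$\|\check\Gamma-\Gamma\|\ge\tfrac12\big(\tfrac34\ell-1\big)\tfrac\theta2\ge\ell\theta/8 .\qquad∎$$
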